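\documentclass[12pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathcal{S}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Eq}{\mathcal{E}}
\DeclareMathOperator{\lsin}{sl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\new}{new}
\DeclareMathOperator{\diag}{diag}

\title{\large\textbf{HILBERT'S TENTH PROBLEM ON PROCESS GRAPHS}\\
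\normalsize\textbf{UNDECIDABILITY OF EXACT STRUCTURE AND EFFECT IDENTIFICATION}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The process graph of a structural vector autoregressive (SVAR) process records which processes drive which, but not at what lags. For generic coefficients, the graphical criteria for independence and identifiability in linear Gaussian causal models can be applied to this finite graph. We ask whether the exceptions to such generic statements can also be determined, as they can for models without lags. We show that they cannot. No algorithm decides whether two given subprocesses can be independent under a given process graph, even if the graph has no latent processes and a single feedback loop. The same holds for acyclic graphs if self-lags are excluded. No algorithm decides whether two acyclic process graphs with exogenous latent processes can generate the same spectral density. Finally, no algorithm decides whether such a graph and an exactly known spectral density determine a given causal effect, even if the observed process is white noise. The proofs reduce Hilbert's tenth problem to these questions. Their common core is a definition of the integers by equations between causal filters in which no lag is specified.
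\end{abstract}

{\small\textbf{\textit{Keywords---}} Causal inference; SVAR processes; faithfulness; identifiability; undecidability}

\section{Introduction}
Can the effects along different causal pathways cancel? Can two causal structures explain the same observations? Do the observations at hand determine a particular effect? These questions lie behind the two main tasks of causal inference, the identification of causal structure and the identification of causal effects.

For linear Gaussian structural causal models (SCMs), each of them is a question about finitely many real parameters, and so can be answered by quantifier elimination \cite{tarski}. Much is known about how hard they are. Boege \cite{boege} showed that the implication problem for Gaussian conditional independence is polynomial-time equivalent to the existential theory of the reals. Drton, Henckel, Hollering and Misra \cite{faithless} studied the distributions in a directed graphical model that satisfy an independence not implied by $d$-separation. D\"orfler, van der Zander, Bl\"aser and Li\'skiewicz \cite{doerfler} proved that deciding whether a given covariance matrix determines the causal effects is $\forall\R$-hard and possible in polynomial space. Undecidability is known for conditional independence implication between general discrete variables \cite{li,ky}, and for the independences implied by a pair of Bayesian network structures \cite{li2}. Those results do not concern Gaussian models.

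For time series, the counterpart of a linear Gaussian SCM is a structural vector autoregressive (SVAR) process. Reiter, Gerhardus, Wahl and Runge \cite{part1} represented it as a linear model on the finite process graph, in which every link carries a rational function of the frequency. In \cite{part2} they showed that $d$- and $t$-separation on an acyclic process graph generically correspond to rank conditions on the spectral density. They also transferred the latent factor half-trek criterion \cite{lfhtc} to this setting. None of these results requires the lags to be known. Later work has produced sufficient criteria that use the lags \cite{timestructure} or allow for incomplete observations \cite{pstationary}.

In this paper we ask whether the analogy with linear Gaussian SCMs extends from generic coefficients to all coefficients. Can the three opening questions be answered at the level of the process graph? We prove that each of them is undecidable. We are not aware of an earlier result of this kind for Gaussian SVAR processes. Section \ref{sec:prelim} fixes notation, and Section \ref{sec:arith} develops the arithmetic on which all proofs rest.

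\textsc{Causal structure identification}. By \cite{part2}, processes that are $d$-connected are generically dependent. In Section \ref{sec:structure} we show that one cannot tell when the word ``generically'' may be dropped, even with an empty conditioning set.

\begin{theorem}[Independence]\label{thm:A}
It is undecidable whether, given a process graph $G$ without latent processes and disjoint sets of vertices $X,Y$, some SVAR process with process graph $G$ has independent subprocesses $\X_X$ and $\X_Y$. This holds for graphs whose only directed cycle has length two. It also holds for acyclic graphs if the processes are required to have no self-lags.
\end{theorem}

It follows that the consistency of a finite list of Granger causality statements is undecidable. The next two results are set in the class considered in \cite{part2}: acyclic process graphs, exogenous latent processes and arbitrary self-lags.

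\begin{theorem}[Distinguishing two graphs]\label{thm:B}
It is undecidable whether two given acyclic process graphs with exogenous latent processes can generate the same observed spectral density.
\end{theorem}

\textsc{Causal effect identification}. Section \ref{sec:effects} treats the case in which both the graph and the spectral density are known exactly.

\begin{theorem}[Link functions]\label{thm:C}
It is undecidable whether, given an acyclic process graph $G$ with exogenous latent processes, a link between observed processes and a spectral density, all SVAR processes with this graph and spectral density have the same link function. This holds even if the spectral density is a constant matrix with rational entries, generated by a linear Gaussian SCM on $G$, and all such SCMs agree on the link.
\end{theorem}

All three problems are decidable once the order of the process is bounded. Hence the order needed to produce a cancellation, or a second explanation of the data, admits no computable bound.

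We use several known ideas. Encoding integers by the multiplication maps of an elliptic curve over a function field is due to Denef \cite{denef}; see \cite{mbs} for holomorphy rings and \cite{pz} for a survey. The encoding of equations by linear dependences is von Staudt's, and Boege \cite{boege} applied it to Gaussian conditional independence. The two-layer graph in Section \ref{sec:effects} and the device of planting a trivial solution come from \cite{doerfler}. Denef's argument does not apply directly, because his equations contain the variable $z$. A process graph has no access to $z$, since it cannot distinguish $z$ from $z^2$. Our main technical step, Proposition \ref{prop:arith}, replaces $z$ by an unknown all-pass filter. It uses the fact that this filter is causal to exclude all non-integer solutions.

\section{Preliminaries}\label{sec:prelim}
\subsection{SVAR processes in the frequency domain}
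An \emph{SVAR process} indexed by a finite set $V$ is the stationary solution of
\[
\X_v(t)=\sum_{u\in V}\sum_{k\ge0}\phi_{u,v}(k)\,\X_u(t-k)+\eta_v(t).
\]
Here only finitely many coefficients are non-zero, $\phi_{v,v}(0)=0$, and the $\eta_v(t)$ are independent centred Gaussian variables with variances $\omega_v>0$. The largest lag that occurs is the \emph{order}. Put $\varphi_{u,v}(z)=\sum_k\phi_{u,v}(k)z^k$. We assume \emph{stability}: neither $\det(I-\varphi)$ nor any $1-\varphi_{v,v}$ vanishes on the closed unit disc. The \emph{process graph} contains the link $u\to v$ exactly when $u\ne v$ and $\varphi_{u,v}\neq0$. The process has \emph{no self-lags} if all $\varphi_{v,v}$ are zero.

For $f\in\R(z)$ let $f^\ast(z)=f(1/z)$, which is the complex conjugate of $f$ on the unit circle $S^1$. For matrices, $\ast$ acts entry-wise. The \emph{link functions} and \emph{internal spectra} are
\[
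h_{u,v}=\frac{\varphi_{u,v}}{1-\varphi_{v,v}}\quad(u\ne v),\qquad
\sigma_v=\frac{\omega_v}{(1-\varphi_{v,v})(1-\varphi_{v,v})^\ast}.
\]
Let $H$ be the matrix of link functions, with zero diagonal. The spectral density, or \emph{spectrum}, is \cite{part1}
\begin{equation}\label{eq:spectrum}
\sd=(I-H)^{-\top}\diag(\sigma)\,(I-H^\ast)^{-1}.
\end{equation}
The subprocesses $\X_X$ and $\X_Y$ are independent if and only if $[\sd]_{X,Y}=0$.

When $V=O\cup L$ is divided into observed and latent processes, we assume that the latent ones are \emph{exogenous}, which means that they have no parents. With $H$ and $\sd$ restricted to $O$, the \emph{projected internal spectrum} $N=(I-H)^\top\sd\,(I-H^\ast)$ then has the entries
\begin{equation}\label{eq:N}
N_{v,w}=\mathbf 1_{v=w}\,\sigma_v+\sum_{l\in L}h_{l,v}\,\sigma_l\,h_{l,w}^\ast .
\end{equation}

\subsection{Causal and non-negative rational functions}
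We use four subsets of $\R(z)$:
\begin{itemize}
\item the ring $\Bd$ of functions without poles on $S^1$;
\item the ring $\Ca$ of \emph{causal} functions, which have no poles in the closed unit disc;
\item the ring $\La=\R[z,z^{-1}]$ of Laurent polynomials;
\item the set $\Po$ of functions in $\Bd$ that are real and non-negative on $S^1$.
\end{itemize}
Link functions are causal. By the Fej\'er--Riesz theorem, every $f\in\Po$ equals $\kappa\kappa^\ast$ for some $\kappa\in\Ca$, and $\kappa$ can be taken in $\R[z]$ if $f\in\La$. A function $\psi\in\Ca$ with $\psi\psi^\ast=1$ is called \emph{all-pass}. Finitely many elements of $\Bd$ become causal after multiplication by a common all-pass function, namely a Blaschke product that cancels their poles in the disc.

\section{A Diophantine description of the integers by causal filters}\label{sec:arith}
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{mat}, no algorithm decides whether a polynomial $F\in\Z[m_1,\dots,m_n]$ has a zero in $\Z^n$. In this section we translate this question into one about rational functions.

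\subsection{The lemniscatic equation}
The integers enter through the multiplication formulas of the lemniscatic sine. The following two lemmas are proved in Appendix \ref{app:lemniscate}.

\begin{lemma}\label{lem:exist}
For every odd integer $c$ there are $A,B,C\in\R[T]$ with
\[
B^4-A^4=(1-T^4)C^2,\qquad B(0)=1,\qquad A\equiv cTB\pmod{T^5}.
\]
\end{lemma}

\begin{example}
For $c=3$ one can take $A=T(3-6T^4-T^8)$ and $B=1+6T^4-3T^8$.
\end{example}

The converse remains true when $T$ is replaced by an arbitrary rational function, as long as the congruence is imposed at all of its zeros.

\begin{lemma}\label{lem:rigid}
Let $\tau,x,y\in\C(z)$ with $\tau$ non-constant, and let $c\in\R$. Suppose that
\[
1-x^4=(1-\tau^4)y^2,
\]
and that $(x-c\tau)/\tau^5$ has no pole at any zero of $\tau$ on the Riemann sphere. Then $c$ is an odd integer.
\end{lemma}

\subsection{The system associated with a polynomial}
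\begin{definition}
For $F\in\Z[m_1,\dots,m_n]$, let $\Eq_F$ be the following system. All letters denote unknowns in $\R(z)$, and $i=1,\dots,n$.
\begin{gather}
\theta\in\Ca,\qquad 2\tau\theta=\theta^2+1,\qquad \nu^\pm=1\pm\tau,\qquad \nu^\pm,\ f_i^\pm,\ g_i^\pm\in\Po,\label{eq:E1}\\
B_i=1+\tau(f_i^+-f_i^-),\qquad A_i=(2m_i+1)\tau B_i+\tau^5(g_i^+-g_i^-),\label{eq:E2}\\
B_i^4-A_i^4=(1-\tau^4)C_i^2,\qquad 1+m_i^4=d_i^2,\label{eq:E3}\\
(\theta^2-1)\,F(m_1,\dots,m_n)=0.\label{eq:E4}
\end{gather}
We call $\nu^\pm,f_i^\pm,g_i^\pm$ the \emph{positive unknowns}. A solution is \emph{non-trivial} if $\theta^2\ne1$.
\end{definition}

\begin{proposition}\label{prop:arith}
The system $\Eq_F$ has the following properties.
\begin{enumerate}
\item If it has a non-trivial solution, then $F$ has an integer zero.
\item If $F$ has an integer zero, then it has a solution in $\La$ with $\theta=z^2$ in which no positive unknown is zero.
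\item It always has a solution in $\Z$ with $\theta=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) By \eqref{eq:E1}, the function $\theta+1/\theta=2\tau$ maps $S^1$ into $[-2,2]$. Hence $|\theta|=1$ on $S^1$, that is, $\theta\theta^\ast=1$. Since $\theta^2\ne1$, neither $\theta$ nor $\tau$ is constant. Because $\theta$ is causal, the maximum principle gives $|\theta|<1$ inside the circle. The identity $\theta\theta^\ast=1$ then gives $|\theta|>1$ outside it, including at $\infty$. At a zero of $\tau$ we have $\theta=\pm\sqrt{-1}$, so \emph{all zeros of $\tau$ lie on $S^1$}.

At these zeros the positive unknowns have no poles, and $B_i$ takes the value $1$. Each $m_i$ is a real constant, because the curve $1+m^4=d^2$ has genus one and so admits no non-constant map from the sphere. Lemma \ref{lem:rigid} applies to $x=A_i/B_i$, $y=C_i/B_i^2$ and $c=2m_i+1$, and shows that $m_i\in\Z$. By \eqref{eq:E4}, $F(m_1,\dots,m_n)=0$.

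(2) Let $(m_i)$ be an integer zero. Put $\theta=z^2$ and $\tau=(z^2+z^{-2})/2$, and substitute $T=\tau$ in Lemma \ref{lem:exist} with $c=2m_i+1$. Then $(B_i-1)/\tau$ and $(A_i-c\tau B_i)/\tau^5$ are real polynomials in $\tau$. They are real on $S^1$, so each is the difference of a positive Laurent polynomial and a large positive constant.

(3) Take $\theta=\tau=A_i=B_i=d_i=1$ and $\nu^+=2$, and let all other unknowns be zero.
\end{proof}

We call the equations $f=1$, $f+g=h$ and $fg=h$, with distinct unknowns $f,g,h$, \emph{elementary}. By naming intermediate results and making copies, any finite system of integer polynomial equations can be effectively rewritten in elementary equations. Each auxiliary unknown is then an integer polynomial in the original ones, so Proposition \ref{prop:arith} is unaffected.

\section{Undecidability in process graph identification}\label{sec:structure}
\subsection{Independence of subprocesses}
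For a fixed set $Y\subset V$, we associate with each vertex $v$ the row
\[
s_v=[\sd]_{v,Y}\in\R(z)^Y .
\]
The processes $\X_X$ and $\X_Y$ are independent exactly when $s_x=0$ for all $x\in X$. Multiplying \eqref{eq:spectrum} by $(I-H)^\top$ gives
\begin{equation}\label{eq:rows}
s_v=\sum_{u\to v}h_{u,v}\,s_u+\sigma_v\,[(I-H^\ast)^{-1}]_{v,Y}.
\end{equation}
The last term is zero unless $v$ lies in $Y$ or has a directed path to $Y$.

We store rational functions as cross-ratios of such rows. Let $s,s'$ be linearly independent over $\R(z)$. Let $t$ and $t'$ be non-zero multiples of $s-\alpha s'$ and $s-\alpha's'$, where $\alpha'\ne0$. Then
\[
[s,s';t,t']=\alpha/\alpha'
\]
does not change when any of the four vectors is rescaled. Two small graphs produce non-negative and causal cross-ratios. A \emph{positive component} has the links $p\to k\leftarrow q$ and $k\to r$, and exactly $p$ and $r$ belong to $Y$. A \emph{feedback component} has the links $p\to a\rightleftarrows b\leftarrow q$, and exactly $p$ and $q$ belong to $Y$.

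\begin{lemma}\label{lem:components}
Suppose that such a component has no incoming links, and no directed path to a vertex of $Y$ outside it. Then its four rows are supported on its two vertices in $Y$, and the following hold.
\begin{enumerate}
\item For a positive component, $-[s_k,s_q;s_p,s_r]$ lies in $\Po$. Without self-lags it lies in $\Po\cap\La$, and every non-zero element of $\Po\cap\La$ arises in this way.
\item For a feedback component, $[s_p,s_q;s_a,s_b]=h_{a,b}h_{b,a}\in\Ca$.
\end{enumerate}
\end{lemma}
\begin{proof}
The component is independent of the other processes in $Y$, which gives the claim about supports.

(1) Let $e$ be the unit vector at $r$, and put $\mu=\sigma_k+h_{q,k}h_{q,k}^\ast\sigma_q$. By \eqref{eq:rows},
\[
s_q=\sigma_qh_{q,k}^\ast h_{k,r}^\ast\,e,\qquad
s_k=h_{p,k}s_p+\mu h_{k,r}^\ast\,e,\qquad
s_r=h_{k,r}s_k+\sigma_r\,e .
\]
The rows $s_k$ and $s_q$ are independent because $\sd_{k,p}=h_{p,k}\sigma_p\ne0$. It follows that
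\[
-[s_k,s_q;s_p,s_r]=\mu\,h_{k,r}h_{k,r}^\ast/\sigma_r\in\Po .
\]
Without self-lags, the link functions are polynomials and the internal spectra are constants, so this function lies in $\La$. To obtain $\kappa\kappa^\ast$ with $0\ne\kappa\in\R[z]$, take unit variances, $h_{p,k}=h_{q,k}=z$ and $h_{k,r}=z\kappa/\sqrt2$.

(2) The rows $s_p$ and $s_q$ are non-zero multiples of different unit vectors. Put $\ell=h_{a,b}h_{b,a}$, which differs from $1$ by stability. Equation \eqref{eq:rows} yields
\[
(1-\ell)s_a=h_{p,a}s_p+h_{b,a}h_{q,b}s_q,\qquad
(1-\ell)s_b=h_{a,b}h_{p,a}s_p+h_{q,b}s_q .
\]
Hence the cross-ratio is $\ell$.
\end{proof}

The following is the precise form of Theorem \ref{thm:A}.

\begin{theorem}\label{thm:indep}
From $F$ one can compute triples $(G,X,Y)$ and $(G^\circ,X^\circ,Y^\circ)$, where $G^\circ$ is acyclic and the only directed cycle of $G$ has length two, such that the following are equivalent.
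\begin{enumerate}
\item The polynomial $F$ has an integer zero.
\item Some SVAR process with process graph $G$ has $[\sd]_{X,Y}=0$.
\item Some SVAR process with process graph $G^\circ$ and no self-lags has $[\sd]_{X^\circ,Y^\circ}=0$.
\end{enumerate}
In that case the processes can be chosen without contemporaneous effects.
\end{theorem}
\begin{proof}
Begin with the disjoint union of three single vertices $y_0,y_1,y_2\in Y$, one positive component for each positive unknown of $\Eq_F$, and one feedback component. This fixes $Y$. Further vertices are added one after another, with parents among the earlier ones. So Lemma \ref{lem:components} applies throughout, and the last term of \eqref{eq:rows} vanishes for every added vertex.

\emph{Step 1: Linear combinations.} The operation $\new(u_1,\dots;w_1,\dots)$ adds a vertex $v$ with links $u_i\to v$ and $w_j\to v$. For each $j$ it also adds a path $w_j\to w_j'\to v$ through a fresh vertex. By \eqref{eq:rows},
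\begin{equation}\label{eq:comb}
s_v=\sum_i\alpha_is_{u_i}+\sum_j\beta_js_{w_j},\qquad \alpha_i,\beta_j\in\R(z),\quad\alpha_i\ne0 .
\end{equation}
Conversely, every combination \eqref{eq:comb} is attained up to a non-zero factor, using non-zero link functions in $z\R[z]$. Indeed, choose a polynomial $\delta\neq0$ with all $\delta\alpha_i,\delta\beta_j\in z\R[z]$, and set
\[
h_{u_i,v}=\delta\alpha_i,\quad h_{w_j,w_j'}=z,\quad h_{w_j',v}=t_jz,\quad h_{w_j,v}=\delta\beta_j-t_jz^2 .
\]
Here $t_j\in\{1,2\}$ is chosen so that the last function is non-zero.

To \emph{require} that $s_u\in\spn(s_{w_1},\dots,s_{w_m})$, we add the vertex $\new(u;w_1,\dots,w_m)$ and put it into $X$. If its row is zero, then the requirement holds. If the requirement holds, then its row can be made zero. The set $X$ consists of all vertices added in this way. From now on we describe rows only up to non-zero factors.

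\emph{Step 2: Elementary equations.} Add $\new(y_0,y_1;)$ and $\new(y_1,y_2;)$. For suitable non-zero multiples $e_i$ of $s_{y_i}$, their rows are $e_0-e_1$ and $e_1-e_2$. The $e_i$ are linearly independent, so
\begin{equation}\label{eq:mult}
e_0-he_2\in\spn(e_0-fe_1,\ e_1-ge_2)\iff h=fg .
\end{equation}
For each unknown add $\new(y_0;y_2)$, $\new(y_0;y_1)$ and $\new(y_1;y_2)$. Their rows have the form $e_0-fe_2$, $e_0-f'e_1$ and $e_1-f''e_2$, and we take $f$ as the value of the unknown. By \eqref{eq:mult} we can require $f=f'\cdot1$ and $f=1\cdot f''$. After that, \eqref{eq:mult} expresses every equation $fg=h$ or $f=1$.

For an equation $f+g=h$, add $\new(y_0;y_1,y_2)$ and require its row to lie in each of
\[
\spn(e_0-fe_1,\ e_2),\qquad\spn(e_0-ge_2,\ e_1),\qquad\spn(e_0-he_2,\ e_1-e_2).
\]
The first two conditions say that the row is $e_0-fe_1-ge_2$. The third then says that $f+g=h$. Thus we can impose any finite system of integer polynomial equations. We can also impose $f\ne0$, by introducing an inverse of $f$.

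\emph{Step 3: Cross-ratios.} Let $u,w,v,v'$ be the vertices of a component, in the order in which they appear in the cross-ratio of Lemma \ref{lem:components}. Add $\new(y_0,u;)$ and $\new(w,y_2;)$. Their rows are $e_0-\tilde s_u$ and $\tilde s_w-e_2$, with non-zero multiples $\tilde s_u,\tilde s_w$ of $s_u,s_w$. For a new unknown $\alpha$, require
\[
e_0-\alpha e_2\in\spn(e_0-\tilde s_u,\ s_v,\ \tilde s_w-e_2).
\]
The rows of the component vanish at $y_0$ and $y_2$, so the first and third coefficients must be $1$ and $\alpha$. Hence the requirement holds exactly when $s_v$ is a non-zero multiple of $\tilde s_u-\alpha\tilde s_w$. Treat $v'$ in the same way with an unknown $\alpha'$, and impose $\alpha'\ne0$ and $\alpha=\rho\alpha'$. The unknown $\rho$ now equals the cross-ratio of the component.

\emph{Step 4: The graph $G$.} Impose the equations of $\Eq_F$ and the condition $\theta^2\ne1$. Impose that each positive unknown equals $-\rho$ for its positive component, and that $\theta=16\rho$ for the feedback component. This completes $G$ and $X$.

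If $[\sd]_{X,Y}=0$, then all requirements hold. By Lemma \ref{lem:components} the unknowns form a non-trivial solution of $\Eq_F$. So (2) implies (1) by Proposition \ref{prop:arith}.

Conversely, assume (1) and take the solution of Proposition \ref{prop:arith}(2). Realise its positive unknowns as in Lemma \ref{lem:components}. In the feedback component put $h_{p,a}=h_{q,b}=z$ and $h_{a,b}=h_{b,a}=z/4$. By Step 1 we can give each added vertex in turn the row that the solution prescribes, and each vertex of $X$ the row zero. Use unit variances and no self-lags. The process is stable because $\det(I-\varphi)=1-z^2/16$. This proves (2).

\emph{Step 5: The graph $G^\circ$.} Repeat the construction without the feedback component and without the equation $\theta=16\rho$. As before, (1) implies (3). Assume (3). We obtain all conditions of $\Eq_F$ except possibly $\theta\in\Ca$, and we have $\theta^2\ne1$. Moreover $\tau=\nu^+-1\in\La$ by Lemma \ref{lem:components}. Since $\theta+1/\theta=2\tau$, the function $\theta$ has no zeros or poles in $\C\setminus\{0\}$, so it is a constant multiple of a power of $z$. Therefore $\theta$ or $1/\theta$ is causal. The remaining conditions of $\Eq_F$ are invariant under $\theta\mapsto1/\theta$, so Proposition \ref{prop:arith} gives (1).
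\end{proof}

\subsection{Granger causality}
Theorem \ref{thm:indep} has a consequence that does not mention a graph. Consider a Gaussian VAR process in reduced form, with non-singular innovation covariance and with $\det(I-\varphi)\ne0$ on the closed disc. Let $U,W\subset Z\subset V$ with $U,W$ disjoint. We call each of the following a \emph{Granger statement}:
\begin{itemize}
\item the best prediction of $\X_W(t)$ from the past of $\X_Z$ does not use $\X_U$;
\item the errors in predicting $\X_U(t)$ and $\X_W(t)$ from the past of $\X_Z$ are uncorrelated.
\end{itemize}

\begin{corollary}
It is undecidable whether a finite list of Granger statements and negated Granger statements is satisfied by some Gaussian VAR process.
\end{corollary}
\begin{proof}
Statements with $Z=V$ and their negations express that the innovation covariance is diagonal and that the process graph is $G$. Three statements with $Z=X\cup Y$ express that $\X_X$ and $\X_Y$ are independent \cite{geweke}.

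One adjustment is needed. The determinant $\det(I-\varphi)$ is the product of
\[
\Delta=(1-\varphi_{a,a})(1-\varphi_{b,b})-\varphi_{a,b}\varphi_{b,a}
\]
and the $1-\varphi_{v,v}$ with $v\ne a,b$. So $1-\varphi_{a,a}$ and $1-\varphi_{b,b}$ may now vanish in the disc, and $\rho=h_{a,b}h_{b,a}$ need not be causal. However, $\rho/(1-\rho)=\varphi_{a,b}\varphi_{b,a}/\Delta$ is causal. We therefore impose $\theta(1-\rho)=16\rho$ in Step 4. The value $\theta=z^2$ is attained by $\varphi_{a,b}=\varphi_{b,a}=z/4$, $\varphi_{a,a}=-z^2/16$ and $\varphi_{b,b}=0$, for which $\Delta=1$. The rest of the proof is unchanged.
\end{proof}

\subsection{Distinguishing two acyclic process graphs}
We now introduce latent structures whose spectra can be described exactly. Let $(O,D)$ be a directed acyclic graph, and let $\Gamma$ be a chordal undirected graph on $O$. Order $O$ so that, for every $j$, the set $K_j$ consisting of $j$ and its later neighbours is a clique. Let $G(D,\Gamma)$ be the process graph obtained from $(O,D)$ by adding, for every $j$, two latent processes with set of children $K_j$. The next lemma is proved in Appendix \ref{app:realise}.

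\begin{lemma}\label{lem:realise}
Let $\sd\in\Bd^{O\times O}$ be Hermitian and positive definite on $S^1$. Let $H$ have non-zero causal entries on $D$ and zeros elsewhere. There is an SVAR process with process graph $G(D,\Gamma)$, observed link functions $H$ and observed spectrum $\sd$ if and only if
\[
[(I-H)^\top\sd\,(I-H^\ast)]_{v,w}=0
\]
for all distinct $v,w$ that are not adjacent in $\Gamma$. If $\sd$ and $H$ are constant, then the process can be chosen to have order zero.
\end{lemma}

Theorem \ref{thm:B} follows by dividing the two links of the feedback loop between two graphs.

\begin{theorem}\label{thm:two}
From $F$ one can compute acyclic process graphs $G_1,G_2$, with exogenous latent processes and the same observed vertices, with the following property. The polynomial $F$ has an integer zero if and only if there are SVAR processes with process graphs $G_1$ and $G_2$ and equal observed spectra.
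\end{theorem}
\begin{proof}
Let $(G,X,Y)$ be as in Theorem \ref{thm:indep}. Write $O$ for the vertex set of $G$, and $p,q,a,b$ for the vertices of its feedback component.

Let $\Gamma_1$ be the chordal graph consisting of the triangle $\{q,a,b\}$ and the edge $\{p,a\}$. We obtain $G_1$ from $G$ by replacing the feedback component with $G(\{a\to b\},\Gamma_1)$, keeping all links that leave the component.

Let $\Gamma_2$ be the complete graph on $O$ with the edge $\{q,a\}$ and all edges between $X$ and $Y$ removed. It is chordal: order $q$ first, then the rest of $Y$, then all other vertices. Put $G_2=G(\{b\to a\},\Gamma_2)$.

Suppose that both graphs generate $\sd$. By Lemma \ref{lem:realise}, applied to $G_2$ and to the replaced component of $G_1$, there are $h,h'\in\Ca$ with
\begin{equation}\label{eq:two}
\sd_{p,q}=0,\qquad\sd_{b,p}=h\,\sd_{a,p},\qquad\sd_{a,q}=h'\,\sd_{b,q},\qquad[\sd]_{X,Y}=0 .
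\end{equation}
In $G_1$ the rows of $p,q,a,b$ are still supported on $\{p,q\}$, and $s_p,s_q$ are still non-zero multiples of the two unit vectors. So Steps 1--3 of the proof of Theorem \ref{thm:indep} apply to $G_1$. The requirements of Step 3 force $\sd_{a,p}$, $\sd_{b,p}$ and $\sd_{b,q}$ to be non-zero, and they give
\[
\rho=\frac{\sd_{a,q}/\sd_{a,p}}{\sd_{b,q}/\sd_{b,p}}=hh'\in\Ca .
\]
Thus $\Eq_F$ has a non-trivial solution, and $F$ has an integer zero.

Conversely, if $F$ has an integer zero, let $\sd$ be the spectrum constructed in Step 4. It satisfies \eqref{eq:two} with $h=h'=z/4$. By Lemma \ref{lem:realise}, it is generated by $G_2$, and its restriction to $\{p,q,a,b\}$ is generated by $G(\{a\to b\},\Gamma_1)$. Keeping the structural equations of all other vertices, we obtain a process with graph $G_1$ and observed spectrum $\sd$.
\end{proof}

\section{Undecidability of the identifiability of link functions}\label{sec:effects}
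We first describe which systems of equations a known spectrum can impose on the link functions. The construction adapts that of \cite{doerfler} to filters and to explicit latent processes.

\begin{definition}
A \emph{pairwise system} consists of a finite set $J$ and a possibly empty row of unknowns $x_v$ for each $v\in J$. For each pair of distinct $v,w\in J$ it contains at most one equation, of the form
\[
(1,x_v)\,Q_{v,w}\,(1,x_w^\ast)^\top=0,
\]
where $Q_{v,w}$ is a matrix of rational numbers. A solution is \emph{causal} if all unknowns lie in $\Ca$.
\end{definition}

\begin{lemma}\label{lem:pairwise}
From a pairwise system one can compute an acyclic process graph $G$ with exogenous latent processes and a positive definite rational matrix $\Sigma$ with the following properties. The observed links of $G$ correspond to the unknowns. A tuple $x+\frac12$ of non-zero functions occurs as the link functions of an SVAR process with graph $G$ and observed spectrum $\Sigma$ if and only if $x$ is a causal solution. For a constant solution, the process can be chosen to have order zero.
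\end{lemma}
\begin{proof}
Give each $v\in J$ its own set $P_v$ of parents, one for each unknown in $x_v$. Let $O$ be the disjoint union of $J$ and the $P_v$, and let $D$ consist of the links from $P_v$ to $v$. Let $\Gamma$ join all pairs of vertices except those inside $J$. Ordering $J$ first shows that $\Gamma$ is chordal. Put $G=G(D,\Gamma)$.

Write $h_v=x_v+\frac12$ for the link functions into $v$, so that $(1,x_v)=(1,-h_v)R_v$ with a rational matrix $R_v$. Partition $O$ into the blocks $\{v\}\cup P_v$. For each equation, let the $(v,w)$ block of $\Sigma$ be $R_vQ_{v,w}R_w^\top$, and let the $(w,v)$ block be its transpose. Let the other off-diagonal blocks be zero. Let the diagonal blocks be $\lambda I$, with an integer $\lambda$ that makes $\Sigma$ strictly diagonally dominant.

Column $v$ of $I-H$ equals $(1,-h_v)^\top$ on its block and is zero elsewhere. So the conditions in Lemma \ref{lem:realise} are exactly the equations of the system.
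\end{proof}

The following is the precise form of Theorem \ref{thm:C}.

\begin{theorem}\label{thm:effect}
From $F$ one can compute an acyclic process graph $G$ with exogenous latent processes, an observed link $u\to v$ and a positive definite rational matrix $\Sigma$ such that the SVAR processes with graph $G$ and observed spectrum $\Sigma$ have the following properties.
\begin{enumerate}
\item There is one of order zero, and all those of order zero have $h_{u,v}=\frac32$.
\item If $F$ has no integer zero, then all of them have $h_{u,v}=\frac32$.
\item If $F$ has an integer zero, then one of them has $h_{u,v}=z^4+\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
In $\Eq_F$, replace each condition $f\in\Po$ by $f=\kappa\kappa'$ and $\kappa'=\kappa^\ast$, with new unknowns $\kappa,\kappa'$. For unknowns in $\Bd$ this is equivalent. Add an unknown $\chi=\theta^2$, and make all polynomial equations elementary. We turn the result into a pairwise system.

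A \emph{register} consists of an index with unknowns $(\psi,\xi_1,\dots,\xi_j)$, a second index with a single unknown $\psi'$, and the equation $\psi\psi'^\ast=1$. In a causal solution $\psi$ has no zeros on $S^1$, so the \emph{content} $(\xi_1/\psi,\dots,\xi_j/\psi)$ lies in $\Bd^j$. Every tuple of Laurent polynomials is a possible content, with $\psi=\psi'=z^M$ for large $M$.

Consider an equation that is affine in the content of one register and affine in the conjugated content of another. After clearing the two denominators, it has the form allowed in a pairwise system. We use the following registers and equations.
\begin{itemize}
\item For every unknown $f$ take a register $[f]$ with one entry, and define $f$ as the conjugate of its content. Take a second register, and require its content to equal $f$.
\item For an equation $f\circ g=h$, where $\circ$ is addition or multiplication, take a register with content $(\tilde f,\tilde h)$. Impose $\tilde f=f$, $\tilde h=h$ and $\tilde f\circ g=\tilde h$. These equations join it to the three distinct registers $[f]$, $[h]$ and $[g]$.
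\item The equation $\kappa'=\kappa^\ast$ joins $[\kappa]$ to $[\kappa']$.
\item An equation $f=1$ joins $[f]$ to a fresh index without unknowns.
\item For $f\in\{\theta,\chi\}$ take a fresh index with one unknown $x_f$, and join it to $[f]$ by $x_f=f$. This expresses that $f$ is causal.
\end{itemize}
No pair of indices is used twice. Apply Lemma \ref{lem:pairwise}, and let $u\to v$ be the link belonging to $x_\chi$.

Every process with graph $G$ and spectrum $\Sigma$ yields a solution of $\Eq_F$ with $h_{u,v}=\theta^2+\frac12$. So (2) follows from Proposition \ref{prop:arith}(1). If the order is zero, then $\theta$ is a real constant with $\theta\theta^\ast=1$, and again $h_{u,v}=\frac32$.

The solution in Proposition \ref{prop:arith}(3) gives a constant solution of the pairwise system with all $\psi=\psi'=1$. Its entries are integers or square roots of non-negative integers, so none equals $-\frac12$. This proves (1).

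For (3), take the solution in Proposition \ref{prop:arith}(2), choose each $\kappa$ to be a polynomial, and choose $M$ so large that all unknowns of the pairwise system lie in $z\R[z]$. Then none of them equals $-\frac12$, and Lemma \ref{lem:pairwise} provides the process.
\end{proof}

\begin{remark}
Theorem \ref{thm:effect} does not depend on the order being finite. Allow as link functions all real power series with absolutely summable coefficients, including zero, and assume only that $N_{v,w}=0$ for distinct $v,w$ without a common latent parent. The content of each register is then meromorphic in the disc, with finitely many poles, and continuous up to $S^1$. For every unknown $f$, both $f$ and $f^\ast$ are contents. By Morera's theorem $f$ extends meromorphically to the sphere, so it is rational. Hence assertion (2) also holds in this larger class.
\end{remark}

\begin{corollary}\label{cor:order}
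There is no computable function of the input that bounds the smallest order of the processes witnessing an independence in Theorem \ref{thm:A}, a common spectrum in Theorem \ref{thm:B}, or a failure of identification in Theorem \ref{thm:C}.
\end{corollary}
\begin{proof}
Given a bound on the order, the existence of witnesses is a first-order statement about finitely many real numbers, and so is decidable \cite{tarski}. A computable bound would therefore decide the three problems.
\end{proof}

\section{Discussion}
The process graph is finite, and the generic criteria of \cite{part2} are no harder to check on it than on the graph of a linear Gaussian SCM. We have shown that statements about all coefficients behave differently. The lags that the process graph omits can store the solution of an arbitrary Diophantine equation. Consequently there is no effective and complete criterion, graphical or algebraic, for unfaithful independences, for the overlap of two models, or for identification at a given spectrum. Our results concern exact equalities at specially chosen parameters. They do not show that generic identifiability is undecidable, and they say nothing about approximate versions of these problems.

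One case of the independence problem remains open, that of acyclic graphs with arbitrary self-lags. There we have no way of forcing $\theta$ to be causal. An algorithm for this case would decide whether a system of integer polynomial equations has a solution in $\R(t)$ in which prescribed unknowns are non-constant. This is the geometric form of Hilbert's tenth problem (see \cite{pz}), which to our knowledge is open for $\R(t)$.

To see the implication, note that self-lags at $k$ allow a positive component to realise every non-zero element of $\Po$. An unknown $f$ is forced to be non-constant by the conditions
\[
1+c^4=d^2,\qquad -w^2,\ g^+,\ g^-\in\Po,\qquad f-c=w^2(g^+-g^-)\ne0,
\]
because they imply that $c$ is constant and $w(1)=0$. Conversely, take a solution in $\R(t)$ and a real number $t_0$ that is not one of its poles. The conditions can be met after substituting $t=t_0+w^2$, where $w=\varepsilon(z-z^{-1})$ and $\varepsilon>0$ is small.

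\appendix
\section{Proofs of the lemmas on the lemniscatic equation}\label{app:lemniscate}
We use the following classical facts; see \cite[Chapter 15]{cox} for the lemniscatic sine $\lsin$. The smooth projective model $E$ of the curve $w^2=1-x^4$ has genus one. The map $u\mapsto(\lsin u,\lsin'u)$ is an isomorphism $\C/\Lambda\to E$, under which $du$ corresponds to $dx/w$. Here $\Lambda=(1+i)\varpi\Z[i]$ with $\varpi>0$, so that $\Lambda\cap\R=2\varpi\Z$. The points $u=0$ and $u=\varpi$ correspond to $(0,1)$ and $(0,-1)$. The function $\lsin$ is real on $\R$ and satisfies $\lsin u=u+O(u^5)$. It is the quotient map of $\C/\Lambda$ by the involution $u\mapsto\varpi-u$.

\begin{proof}[Proof of Lemma \ref{lem:exist}]
For odd $c$, the function $\lsin(cu)$ is $\Lambda$-periodic and invariant under $u\mapsto\varpi-u$. Hence $\lsin(cu)=R(\lsin u)$ for a rational function $R$. It has real coefficients and satisfies $R(T)=cT+O(T^5)$. Differentiating and squaring gives
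\[
1-R^4=(1-T^4)(R'/c)^2 .
\]
Write $R=A/B$ with $B(0)=1$, and put $C=(A'B-AB')/c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Since $E$ has genus one, $1-\tau^4$ is not a square in $\C(z)$. The function $x$ vanishes at the zeros of $\tau$. If it were constant, it would be zero, and $1-\tau^4=y^{-2}$ would be a square. So $x$ is non-constant and $y\ne0$. Define the non-zero rational function
\[
r=\frac{dx}{y\,d\tau},\qquad\text{so that}\qquad r^2=\frac{dx^2/(1-x^4)}{d\tau^2/(1-\tau^4)} .
\]
We first show that $r$ is constant, by comparing zeros and poles. Let $n$ be the degree of $\tau$, and let $e_\zeta$ be its local degree at a point $\zeta$ of the sphere.

Suppose that a non-constant rational function $f$ has local degree $m$ at $\zeta$. The quadratic differential $df^2/(1-f^4)$ has order $m-2$ at $\zeta$ if $f(\zeta)^4=1$. It has order $2m-2$ otherwise, including when $f(\zeta)=\infty$. In both cases the order lies between $-1$ and $2m-2$. Hence
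\[
2\ord_\zeta r\ge-1-(2e_\zeta-2),
\]
and so $\ord_\zeta r\ge-(e_\zeta-1)$, because the order is an integer. The Riemann--Hurwitz formula gives $\sum_\zeta(e_\zeta-1)=2n-2$. Thus $r^2-c^2$ has at most $4n-4$ poles, counted with multiplicity.

Now let $\zeta$ be a zero of $\tau$, with local coordinate $t$. The hypotheses give
\begin{equation}\label{eq:local}
\frac{dx}{d\tau}=c+O(t^{4e_\zeta}),\qquad y^2=\frac{1-x^4}{1-\tau^4}=1+O(t^{4e_\zeta}).
\end{equation}
So $r^2-c^2$ vanishes to order at least $4e_\zeta$ at $\zeta$, and it has at least $4n$ zeros in total. Therefore $r^2=c^2$. In particular $c\ne0$. After replacing $y$ by $-y$ if necessary, we have $r=c$. By \eqref{eq:local}, $y=1$ at every zero of $\tau$.

Let $Z$ be the compact Riemann surface of the function $w=\sqrt{1-\tau^4}$. Consider the holomorphic maps
\[
\pi_1=(\tau,w),\qquad\pi_2=(x,yw)
\]
from $Z$ to $E$. The identity $r=c$ says that the pull-back of $du$ under $\pi_2$ is $c$ times its pull-back under $\pi_1$. Moreover, $\pi_1$ and $\pi_2$ agree at every point of $Z$ at which $\tau=0$.

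The segment $[0,\varpi]$ is a path in $E$ from $(0,1)$ to $(0,-1)$. Lift it through the branched covering $\pi_1$ to a path $\gamma$ in $Z$. Since $\tau$ vanishes at both ends of $\gamma$, the path $\pi_2\circ\gamma$ also runs from $(0,1)$ to $(0,-1)$. Hence
\[
c\varpi=\int_{\pi_2\circ\gamma}du\in\varpi+\Lambda .
\]
As $c$ is real and $\Lambda\cap\R=2\varpi\Z$, it follows that $c$ is an odd integer.
\end{proof}

\section{Realising a spectrum with latent processes}\label{app:realise}
\begin{proof}[Proof of Lemma \ref{lem:realise}]
Two vertices with a common latent parent are adjacent in $\Gamma$. So the condition is necessary by \eqref{eq:N}.

For the converse, put $N=(I-H)^\top\sd\,(I-H^\ast)$. This matrix is positive definite on $S^1$, because $D$ is acyclic. Call a real polynomial $Q$ \emph{stable} if $Q(0)=1$ and $Q$ has no zeros in the closed disc. Choose a stable $Q$ such that $QH$ is polynomial. Let $\mathbf 1_j$ be the indicator vector of $K_j$. For small $\varepsilon>0$, the matrix
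\[
N'=N-\frac{\varepsilon^2}{QQ^\ast}I-\varepsilon^2\sum_j\mathbf 1_j\mathbf 1_j^\top
\]
is positive definite on $S^1$, and it still vanishes at distinct non-adjacent pairs.

Apply symmetric Gaussian elimination to $N'$ in the chosen order. The first step subtracts $n_1n_1^{\ast\top}/N'_{1,1}$, where $n_1$ is the first column. This column is supported on the clique $K_1$, so the zeros at non-adjacent pairs are preserved. Continuing, we obtain
\[
N'=\sum_j n_jn_j^{\ast\top}/\delta_j,
\]
where $n_j\in\Bd^O$ is supported on $K_j$ and the pivot $\delta_j\in\Bd$ is strictly positive on $S^1$. Factor $1/\delta_j$ by the Fej\'er--Riesz theorem and multiply by an all-pass function. This gives $N'=\sum_jc_jc_j^{\ast\top}$ with causal vectors $c_j$ supported on $K_j$.

To the two latent processes with children $K_j$ we assign the vectors
\[
\cos t\cdot c_j+\sin t\cdot\varepsilon\mathbf 1_j,\qquad-\sin t\cdot c_j+\cos t\cdot\varepsilon\mathbf 1_j .
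\]
For all but finitely many $t\in[0,2\pi)$, none of their entries on $K_j$ is the zero function. Denote the vector assigned to $l$ by $b_l$. Then
\[
N=\frac{\varepsilon^2}{QQ^\ast}I+\sum_{l}b_lb_l^{\ast\top}.
\]
Let $\tilde Q$ be a stable common denominator of the $b_l$. For distinct observed $u,v$ and latent $l$, set
\begin{gather*}
1-\varphi_{v,v}=Q,\qquad\omega_v=\varepsilon^2,\qquad\varphi_{u,v}=Qh_{u,v},\\
1-\varphi_{l,l}=\tilde Q,\qquad\omega_l=1,\qquad\varphi_{l,v}=Q\tilde Q\,b_{l,v}.
\end{gather*}
The process graph is $G(D,\Gamma)$. It is acyclic, so the process is stable. By \eqref{eq:N} its projected internal spectrum is $N$, and hence its observed spectrum is $\sd$. If $\sd$ and $H$ are constant, all choices can be made constant.
\end{proof}

\begin{remark}
The parameter space in \cite{part2} is smaller than ours. It requires $\sum_k|\phi_{v,v}(k)|<1$ and, for cyclic graphs, that the absolute values of all coefficients between observed processes sum to less than one. Theorems \ref{thm:A}--\ref{thm:C} hold for this space too. A stable polynomial $\prod_i(1-\alpha_iz)$ in the last proof may be replaced by its multiple $\prod_i(1-\alpha_i^mz^m)$, which meets the first condition for large $m$. In Theorem \ref{thm:indep} the coefficients on the cycle sum to $\frac12$, and rescaling the individual processes makes all other coefficients arbitrarily small.
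\end{remark}

\end{document}
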